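# A Short Regret Analysis for Reinforcement Learning with State-Action Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the state-action pairs of a Markov Decision Process (MDP) fall into a few known equivalence classes, a learner can pool its observations. Asadi, Talebi, Bourel and Maillard (2019) proposed the algorithm C-UCRL for this setting and bounded its regret in terms of the number $C$ of classes. This paper gives a short, self-contained proof of their theorem for the same algorithm. Estimation errors, planning errors and policy switches are all charged to one sum, which takes one line to bound. No separate count of episodes and no theory of optimistic MDPs is needed. The printed theorem omits a factor $D$, the diameter, which its derivation carries until the last line. We show that the statement is false without this factor and that no factor of smaller order can replace it. We prove the corrected statement with a smaller constant, a smaller failure probability and no additive term.

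## 1. Introduction

This paper concerns undiscounted Reinforcement Learning (RL), in which a learner follows a single trajectory in an unknown finite MDP and is judged by its regret against the best average reward. In a communicating MDP with $S$ states, $A$ actions and diameter $D$, the UCRL2 algorithm of Jaksch et al. (2010) has regret $\widetilde O(DS\sqrt{AT})$ after $T$ steps.

In many environments, different state-action pairs behave identically once their successor states are relabeled. The algorithm C-UCRL$(\mathcal C,\boldsymbol\sigma)$ of Asadi et al. (2019) is given these classes and relabelings, and their main theorem replaces the number $SA$ of pairs by the number $C$ of classes. Our aim is to prove that theorem with as little machinery as possible.

The key observation concerns the cost of switching policies. Give each step the weight $1/\sqrt n$, where $n$ is the number of samples of its class when the policy was computed. Any analysis by confidence widths has to sum these weights. The policy changes only after some class with $n$ samples has been visited $n$ more times, and those visits weigh $\sqrt n\ge1$ in total. So the same sum already pays for the switches.

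**Contributions.** (i) We prove the regret bound (Theorem 3, Appendices A and B) from Hoeffding's lemma, Ville's inequality and optional stopping. (ii) We dispense with several components of the original proof:

- The lemma counting episodes and the inductive lemma on sums $\sum_k z_k/\sqrt{Z_{k-1}}$ are both replaced by the single chain of inequalities (7).
- The optimistic MDP, its gain, and the theorem that Extended Value Iteration (EVI) returns a near-optimal policy are never used. Optimism and the span bound both follow from one inequality in the true MDP.
- One martingale carries both the reward noise and the transition noise. The lemma that controls it also validates the confidence sets.

(iii) Independently of this proof, we show that the factor $D$ missing from the printed statement is necessary (Remark 4 and Proposition 5).

**Related Work.** The outline of optimism, telescoping and a martingale bound is due to Jaksch et al. (2010), and we keep it. Ortner et al. (2012) had already pooled pairs related by known bijections. Their colored UCRL2 uses different confidence radii and has regret at most $42D\sqrt{BCT\log(T/\delta)}$, where $B$ bounds the support sizes. Their proof and that of Asadi et al. (2019) both follow Jaksch et al. step by step. The simplest earlier analysis of this kind that we know is the textbook treatment of UCRL2 by Lattimore and Szepesvári (2020, Chapter 38). It uses an exact solution of the optimality equation of the extended MDP, and it bounds the number of episodes and the sum of widths by separate arguments. Variance-aware algorithms, such as that of Fruit et al. (2020), obtain better rates through longer analyses.

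Several of our ingredients are known. Lemma 1 is the method of mixtures (Robbins, 1970), and the union bound over subsets in Corollary 2 is that of Weissman et al. (2003). Bounding the gain by a Bellman residual goes back to Odoni (1969). The hitting-time bound on the span appears in Jaksch et al. (2010) and Bartlett and Tewari (2009), and our version is close to that of Lattimore and Szepesvári. Summing widths visit by visit is used by, e.g., Ouyang et al. (2017).

We have not seen switches charged directly to the sum of widths in an analysis of this type. The nearest ideas we know are the determinant potential of Abbasi-Yadkori et al. (2011), which controls both widths and switches in linear bandits, and the rule of Tossou et al. (2019), which ends an episode when a weighted visit count reaches one. The latter work still counts episodes in a separate theorem.

## 2. Model and Equivalence Classes

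### 2.1 The RL Problem

Consider an MDP with a finite state space $\mathcal S$ of size $S\ge2$ and a finite action space $\mathcal A$. At step $t\ge1$, the learner is in state $s_t$ and plays $a_t$. It receives a reward $r_t\in[0,1]$ of mean $\mu(s_t,a_t)$ and moves to $s_{t+1}\sim p(\cdot|s_t,a_t)$. Let $\mathcal F_t$ be the history up to and including $(s_t,a_t)$.

The *diameter* $D$ is the maximum, over $s\ne s'$, of the least expected number of steps needed to reach $s'$ from $s$. The MDP is assumed to be communicating, so $1\le D<\infty$. With $g_\star$ the optimal long-run average expected reward, the regret is
$$
\mathfrak R(T)=Tg_\star-\sum_{t=1}^T r_t .
$$
As in the theorem of Asadi et al., $\mu$ is known to the learner. Unknown mean rewards, which they treat in their appendix, are covered at the end of Appendix B.

### 2.2 Profiles and Equivalence Classes

A *profile* of $(s,a)$ is a bijection $\sigma_{s,a}:\{1,\dots,S\}\to\mathcal S$ that lists the states by non-increasing value of $p(\cdot|s,a)$. Two pairs are *equivalent* if they have the same mean reward and the same sorted distribution $p(\sigma_{s,a}(\cdot)|s,a)$. We write $\mathcal C$ for the set of classes, $C=|\mathcal C|$, and $q_c$ for the sorted distribution shared by the class $c$. The learner knows $\mathcal C$ and $\boldsymbol\sigma=(\sigma_{s,a})_{s,a}$.

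## 3. Equivalence-Aware Confidence Sets

**Notations.** Fix $\delta\in(0,1]$. We write $n^+=\max\{n,1\}$, $\operatorname{sp}(u)=\max u-\min u$ and $q\cdot u=\sum_s q(s)u(s)$. Let $c_t$ be the class of $(s_t,a_t)$, and let $n_t(c)$ be the number of visits to $c$ strictly before step $t$. The relabeled successor $x_t=\sigma_{s_t,a_t}^{-1}(s_{t+1})$ has law $q_{c_t}$ given $\mathcal F_t$. Let $\widehat q_{t,c}$ be the empirical distribution of the $x_i$ with $i<t$ and $c_i=c$.

For $(s,a)\in c$, the confidence set $\mathcal P_t(s,a)$ consists of the distributions $q$ on $\mathcal S$ such that
$$
\|q\circ\sigma_{s,a}-\widehat q_{t,c}\|_1\le\beta_{n_t(c)},
\qquad
\beta_n=\sqrt{\frac2n\Big(1+\frac1n\Big)\log\frac{C(2^S-2)\sqrt{n+1}}{\delta}} . \tag{1}
$$
If $n_t(c)=0$, it contains all distributions. These are the sets of Asadi et al. We need only one concentration inequality.

**Lemma 1 (Time-uniform Hoeffding inequality).** *Let $I_t\in\{0,1\}$ be $\mathcal F_t$-measurable and let $Y_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable. Put $N_T=\sum_{t\le T}I_t$ and $Z_T=\sum_{t\le T}I_t\,(Y_t-\mathbb E[Y_t|\mathcal F_t])$. For any $\alpha\in(0,1]$, with probability at least $1-\alpha$,*
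$$
|Z_T|\le\sqrt{\tfrac12(N_T+1)\log\big(\sqrt{N_T+1}/\alpha\big)}\qquad\text{for all }T .
$$

**Corollary 2.** *The event $\mathcal E=\{p(\cdot|s,a)\in\mathcal P_t(s,a)\text{ for all }t,s,a\}$ has probability at least $1-\delta$.*

Both statements are proved in Appendix A.

## 4. Application: The Regret of C-UCRL

### 4.1 The Algorithm

C-UCRL$(\mathcal C,\boldsymbol\sigma)$, as implemented and analyzed by Asadi et al., runs in episodes that start at times $1=t_1<t_2<\cdots$. In episode $k$ it forms the operator
$$
(\mathcal B_ku)(s)=\max_{a\in\mathcal A}\ \max_{q\in\mathcal P_{t_k}(s,a)}\big\{\mu(s,a)+q\cdot u\big\}.
$$
EVI computes $0,\mathcal B_k0,\mathcal B_k^20,\dots$ and stops at the first iterate $u_k$ with
$$
\operatorname{sp}(\mathcal B_ku_k-u_k)\le1/\sqrt{t_k}. \tag{2}
$$
(It is known that EVI stops; Appendix C gives a short proof for completeness.) In state $s$, the learner then plays an action that attains the maximum in $(\mathcal B_ku_k)(s)$. The episode ends once some class $c$ has been visited $n_{t_k}(c)^+$ times within it.

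### 4.2 The Regret Bound

Put $L_T=S+\log\big(2C\sqrt{T+1}/\delta\big)$.

**Theorem 3 (Regret of C-UCRL$(\mathcal C,\boldsymbol\sigma)$).** *With probability at least $1-2\delta$, simultaneously for all $T\ge1$,*
$$
\mathfrak R(T)\le12\,D\sqrt{CTL_T}.
$$

The proof is in Appendix B. In particular, with probability higher than $1-3\delta$ and for all $T$,
$$
\mathfrak R(T)\le18\,D\sqrt{CTL_T}+DC\max\{0,\log_2(8T/C)\}. \tag{3}
$$
This is the theorem of Asadi et al. (2019, Section 5.1), with two necessary corrections.

**Remark 4.** The printed bound is $18\sqrt{CTL_T}+DC\log_2(8T/C)$.

Its logarithm comes from a lemma stated for $T\ge C$, and it cannot be allowed to be negative. For $T=1$, $S=2$ and $C\to\infty$, the bound would tend to $-\infty$, whereas $\mathfrak R(1)\ge-1$.

The leading factor $D$ is lost in the last inequality of the original proof, and the statement is false without it. Take one action and states $0,1$, with reward equal to the state. Start at $0$, and let the state flip with probability $1/D$, for an integer $D\ge3$. The diameter is $D$, $C=2$ and $g_\star=1/2$. Let $T=D^2$ and $\delta=4^{-D-1}$. With probability at least $(1-1/D)^T\ge4^{-D}>3\delta$, the state never flips and the regret is $D^2/2$. The printed bound is $O(D^{3/2})$.

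In fact, no factor $o(D)$ can take the place of $D$ in the leading term of (3).

**Proposition 5.** *For every $D\ge100$, there is an MDP with diameter $D$, $S=2$ and $C=3$ in which C-UCRL$(\mathcal C,\boldsymbol\sigma)$ satisfies, at $T=\lfloor D^2\log(1/\delta)/8\rfloor$,*
$$
\mathbb P\Big(\mathfrak R(T)\ge\tfrac1{11000}\,D\sqrt{CTL_T}\Big)\to1\qquad\text{as }\delta\to0 .
$$

The additive term in (3) is negligible in this limit. The proof, in Appendix D, plays no part in that of Theorem 3.

## 5. Conclusion

The regret of C-UCRL$(\mathcal C,\boldsymbol\sigma)$ is controlled by one martingale and one sum of weights. The doubling rule enters twice: it keeps the weights small, and it gives every finished episode a weight of at least one. This bounds the number of episodes only by $O(\sqrt{CT})$, which is weaker than the known logarithmic count but is all that the regret bound requires. The case of unknown classes is outside the original theorem and is not addressed here.

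## Appendix A. Proofs of Lemma 1 and Corollary 2

We use two classical facts. Hoeffding's lemma says that $\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for $Y\in[0,1]$ and $\lambda\in\mathbb R$. Ville's inequality says that a non-negative supermartingale started at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$.

**Proof of Lemma 1.** By Hoeffding's lemma, $\exp(\lambda Z_T-\lambda^2N_T/8)$ is a supermartingale for every $\lambda$. So is its average over $\lambda\sim\mathcal N(0,4)$, namely
$$
\frac1{\sqrt{8\pi}}\int_{\mathbb R} e^{\lambda Z_T-\lambda^2(N_T+1)/8}\,d\lambda=\frac1{\sqrt{N_T+1}}\exp\Big(\frac{2Z_T^2}{N_T+1}\Big).
$$
By Ville's inequality, this stays below $1/\alpha$ with probability at least $1-\alpha$. ∎

**Proof of Corollary 2.** For each class $c$ and each non-empty proper subset $J\subset\{1,\dots,S\}$, apply Lemma 1 with $I_t=\mathbb I\{c_t=c\}$, $Y_t=\mathbb I\{x_t\in J\}$ and $\alpha=\delta/(C(2^S-2))$. By a union bound, with probability at least $1-\delta$, whenever $n=n_t(c)\ge1$,
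$$
\|\widehat q_{t,c}-q_c\|_1=2\max_J|\widehat q_{t,c}(J)-q_c(J)|\le\frac2n\sqrt{\frac{n+1}2\log\frac{\sqrt{n+1}}\alpha}=\beta_n .\qquad∎
$$

## Appendix B. Regret Analysis: Proof of Theorem 3

**Optimism and span.** Let $g_k=\max_s(\mathcal B_ku_k-u_k)(s)$. The operator $\mathcal B_k$ is monotone and commutes with adding constants. Hence $\mathcal B_k0\le1$ gives $\mathcal B_k^{i+1}0\le\mathcal B_k^i0+1$ for all $i$, and so $g_k\le1$. From now on, shift $u_k$ so that $\min u_k=0$. This changes neither $\mathcal B_ku_k-u_k$ nor the policy.

On $\mathcal E$, every pair satisfies
$$
\mu(s,a)+p(\cdot|s,a)\cdot u_k-u_k(s)\le g_k . \tag{4}
$$
Hold $u_k$ fixed, and sum (4) in expectation along a fresh trajectory of the true MDP.

- Along $n$ steps of an optimal policy, the expected total reward is at most $ng_k+\operatorname{sp}(u_k)$. Divide by $n$ and let $n\to\infty$.
- Along a fastest policy from $s$ to $s'$, stopped on arrival after $\tau$ steps, optional stopping and $\mu\ge0$ give $u_k(s')-u_k(s)\le g_k\,\mathbb E\tau\le D$.

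Thus, on $\mathcal E$, for all $k$,
$$
g_\star\le g_k\qquad\text{and}\qquad0\le u_k\le D. \tag{5}
$$

**Control of the noise.** Whenever a step $t$ is in view, $k$ denotes its episode. Let
$$
X_t=\mu(s_t,a_t)+p(\cdot|s_t,a_t)\cdot u_k-r_t-u_k(s_{t+1}).
$$
Apply Lemma 1 with $I_t=1$, $\alpha=\delta$ and $Y_t=\min\{1,(r_t+u_k(s_{t+1}))/(D+1)\}$. The vector $u_k$ is $\mathcal F_t$-measurable, and when $u_k\le D$ we have $X_t=(D+1)(\mathbb E[Y_t|\mathcal F_t]-Y_t)$. So with probability at least $1-2\delta$, the event $\mathcal E$ holds and
$$
\sum_{t\le T}X_t\le(D+1)\sqrt{TL_T}\qquad\text{for all }T. \tag{6}
$$
The rest of the proof is deterministic. Work on this event, fix $T$, and write $L=L_T$.

**One sum of weights.** Give step $t$ the weight $w_t=1/\sqrt{n_{t_k}(c_t)^+}$. Let $W=\sum_{t\le T}w_t$, and let $m$ be the number of episodes started by time $T$. Then
$$
m-1\ \le\ W\ \le\ \sum_{c}\sum_{j=1}^{n_{T+1}(c)}\sqrt{2/j}\ \le\ \sum_c\sqrt{8\,n_{T+1}(c)}\ \le\ \sqrt{8CT}. \tag{7}
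$$
The first inequality holds because each finished episode contains, for some $n\ge1$, $n$ steps of weight $1/\sqrt n$. The second holds because if the $j$-th visit to $c$ falls in episode $k$, then $j\le2n_{t_k}(c)^+$. The last two are $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and Cauchy–Schwarz.

**Regret of one step.** Let $t\le T$, and let $q\in\mathcal P_{t_k}(s_t,a_t)$ attain the maximum in $(\mathcal B_ku_k)(s_t)$. By (5), (2) and $1/\sqrt{t_k}\le w_t$,
$$
g_\star\le g_k\le\mu(s_t,a_t)+q\cdot u_k-u_k(s_t)+w_t .
$$
Both $q$ and $p(\cdot|s_t,a_t)$ lie in $\mathcal P_{t_k}(s_t,a_t)$. Since $\beta_n\le2\sqrt{L/n}$ for $1\le n\le T$, their $\ell_1$ distance is at most $4\sqrt L\,w_t$. This also holds for an unvisited class, where $w_t=1$. As $|u_k-D/2|\le D/2$, replacing $q$ by $p(\cdot|s_t,a_t)$ costs at most $2D\sqrt L\,w_t$. Therefore
$$
g_\star-r_t\le(2D\sqrt L+1)\,w_t+\big[u_k(s_{t+1})-u_k(s_t)\big]+X_t . \tag{8}
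$$

**Final bound.** Sum (8) over $t\le T$. Within each episode the brackets telescope to at most $D$, so together they contribute at most $Dm\le D(W+1)$. Using (6), (7), $D\ge1$ and $L\ge3$,
$$
\begin{aligned}
\mathfrak R(T)&\le2D\sqrt L\,W+\big[(D+1)W+D\big]+(D+1)\sqrt{TL}\\
&\le\Big(2\sqrt8+\frac{2\sqrt8+1}{\sqrt3}+2\Big)D\sqrt{CTL}\ \le\ 12\,D\sqrt{CTL}.\qquad∎
\end{aligned}
$$

**Unknown mean rewards.** In this case, for $(s,a)\in c$, the operator $\mathcal B_k$ uses the largest plausible mean in $[0,1]$ in place of $\mu(s,a)$. With $n=n_{t_k}(c)$ and $\widehat\mu$ the empirical mean reward of the class, this is
$$
\widetilde\mu=\min\{1,\widehat\mu+\beta'_n\},\qquad \beta'_n=\sqrt{\tfrac1{2n}\big(1+\tfrac1n\big)\log\big(C\sqrt{n+1}/\delta\big)},
$$
and $\widetilde\mu=1$ if $n=0$. Apply Lemma 1 to each class, with $I_t=\mathbb I\{c_t=c\}$, $Y_t=r_t$ and $\alpha=\delta/C$. Outside a further event of probability $\delta$, we get $\mu\le\widetilde\mu\le\mu+2\sqrt{L_T/n^+}$ whenever $t_k\le T$.

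So (4)–(7) are unchanged, and (8) gains the term $2\sqrt L\,w_t$, whose sum is at most $6\sqrt{CTL}$. Hence $\mathfrak R(T)\le18D\sqrt{CTL_T}$ for all $T$, with probability at least $1-3\delta$.

## Appendix C. Termination of EVI

Termination is part of Theorem 7 of Jaksch et al. (2010). It is needed only for the algorithm to be well defined. Here is a direct argument.

Choose $\eta\in(0,1]$ no larger than half of any radius used in episode $k$. Order the states by non-increasing value of a vector $u$, and let $x$ be the first. As in Jaksch et al., a maximizer of $q\cdot u$ over a confidence set is obtained from its center by moving as much mass as allowed to $x$, starting from the last states. For an unvisited class, take the point mass at $x$. This maximizer depends on $u$ only through the ordering, and it has $q(x)\ge\eta$.

Any segment $[u,v]\subset\mathbb R^{\mathcal S}$ therefore splits into finitely many pieces on which the ordering and the maximizing actions can be held fixed. On each piece $\mathcal B_k$ is affine, and its matrix is stochastic with one column bounded below by $\eta$. Such a matrix multiplies spans by at most $1-\eta$. Adding over the pieces gives $\operatorname{sp}(\mathcal B_ku-\mathcal B_kv)\le(1-\eta)\operatorname{sp}(u-v)$. Hence $\operatorname{sp}(\mathcal B_k^{i+1}0-\mathcal B_k^i0)\to0$, and (2) is eventually met. ∎

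## Appendix D. Proof of Proposition 5

Take states $0,1$ and actions $a,b$. Either action flips the state with probability $1/D$. Rewards are deterministic: $1$ in state $1$, $1/2$ for $(0,a)$, and $0$ for $(0,b)$. The diameter is $D$, $C=3$ and $g_\star=3/4$. If $N_a$ and $N_b$ count the plays of $(0,a)$ and $(0,b)$ up to time $T$, then
$$
\mathfrak R(T)=\tfrac12(N_a+N_b-T/2)+\tfrac12N_b .
$$

Put $\ell=\log(1/\delta)$ and $\rho_n=\beta_n/2$. For a class with $n\ge1$ samples, a flip probability is plausible exactly when it is within $\rho_n$ of the observed flip frequency. We have $\rho_n^2\ge\ell/(2n)$ for all $n\ge1$. For small $\delta$, we also have $\rho_n^2\le\ell/n$ when $2\le n\le T$. With probability tending to one as $\delta\to0$, the following both hold.

1. $N_a+N_b=T/2+o(T)$. This is the law of large numbers for the two-state chain.
2. For every class and every $n\le T$, the flip frequency over its first $n$ visits is at most $\rho_n$. For $n\le\ell/2$ this is trivial, since $\rho_n\ge1$. For larger $n$, it follows from $\rho_n\ge2/D$ and the strong law of large numbers.

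Assume both. We claim that $N_b\ge T/1024$ for small $\delta$. If $N_a<T/4$, this follows from item 1. Otherwise, let $k$ be the episode containing the last play of $(0,a)$ up to time $T$. Let $n_a,n_b$ be the counts of $(0,a),(0,b)$ at its start. The episode rule gives $n_a\ge T/8$, and in particular $t_k\ge16$.

By item 2, flip probability $0$ is plausible in state $1$. So the $i$-th iterate of EVI equals $i$ at state $1$ and is at most $i$ at state $0$. Hence $h=u_k(1)-u_k(0)\ge0$, and $\mathcal B_ku_k-u_k$ equals $1$ at state $1$. At state $0$ it equals $\max\{\frac12+f_ah,\ f_bh\}$, where $f_a,f_b$ are the largest plausible flip probabilities of the two actions.

By (2) and $g_k\le1$, this maximum lies in $[3/4,1]$. Since $a$ attains it, $f_ah\ge1/4$ and $f_bh\le1$. Using item 2 and $D\ge100$,
$$
f_b\le4f_a\le8\rho_{n_a}\le\sqrt{512\,\ell/T}<1 .
$$
As $f_b<1$, we have $n_b\ge1$ and $f_b\ge\rho_{n_b}\ge\sqrt{\ell/(2n_b)}$. Thus $N_b\ge n_b\ge T/1024$, as claimed.

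It follows that $\mathfrak R(T)\ge T/2048-o(T)$. Finally, $L_T\sim\ell\sim8T/D^2$, so $D\sqrt{CTL_T}\sim\sqrt{24}\,T$, and $2048\sqrt{24}<11000$. ∎
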